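# Converse and Achievability for Node Localization on Random Trees: Anderson Localization and a Staircase Law for Hybrid Distance-Spectral Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid positional encodings describe a node by its distances to \(k\) anchors and by \(m\) low-frequency Laplacian energies quantized with step \(\eta\). We determine their resolving power on a uniformly random tree with \(n\) nodes, using the actual eigenvectors and no surrogate assumption. At a fixed step, the localization error tends to one until \(m=n^{3/5+o(1)}\). It then descends an infinite staircase, with jumps at \(m=n^{3p/(3p+2)}\), \(p=1,2,\ldots\), toward a positive floor. On the \(p\)-th plateau, the energies distinguish nodes exactly by their degree and the first \(p\) moments of a random-walk hitting time. Before the first jump we find the exponent of the remaining ambiguity, and show that one anchor halves it. The proof rests on an Anderson localization theorem. Every eigenvector with a polynomially small eigenvalue \(\lambda>0\) is confined to a region of diameter \(O(\lambda^{-1/3}\log n)\). This confirms, for random trees, the localization of fractons predicted in the physics literature.

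## I. Introduction

Graph Transformers learn where a node is from a positional code, commonly built from Laplacian eigenvectors or from distances to selected nodes [3]–[5]. Yan et al. [1], [2] proposed to measure such a code by the error of the best decoder that sees nothing else. For a code combining anchor distances with quantized squared eigenvector entries, [1] gives a counting converse and a collision condition for success. Both are on the scale \(\log n\).

All the real graphs tested in [1] are trees. There the hybrid code beats both of its components, and its error barely responds to finer quantization. On large random trees, however, neither side of the criterion applies once the code has polynomially many coordinates. The counting budget far exceeds \(\log n\), while sibling leaves keep the collision information below \(\log n+O(1)\). The Gaussian-wave surrogate of [1] would suggest that \(O(\log n)\) coordinates suffice.

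**Motivation.** We therefore ask: *what do the actual Laplacian energies of a tree reveal about a node, how many are needed, and what do anchors add?*

We answer these questions for uniformly random trees. The answer comes from a structural fact that is opposite to the Gaussian-wave picture. Low-frequency eigenvectors live on small parts of the tree, so each node sees only polylogarithmically many of them.

**Contributions.**

1. We prove Anderson localization for all eigenvectors with polynomially small positive eigenvalues. The localization length is optimal up to logarithmic factors (Theorem 1).
2. We find the limit of the localization error for polynomial choices of \((k,m,\eta)\), away from a discrete family of critical exponents. The limit takes infinitely many values, each defined through hitting times on an explicit infinite tree (Theorem 7).
3. Below the first threshold, we show that a typical spectral code is shared by \(s\,n^{o(1)}\) nodes, where \(s=n\eta^{2/3}m^{-5/3}\). With \(k\ge1\) anchors this becomes \(\sqrt{\min(s,n/k)}\,n^{o(1)}\). The hybrid code can thus beat both components by a power of \(n\).

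## II. Literature Review

### A. Positional Encodings and Identifiability

Laplacian, distance and sign-invariant encodings are developed in [3]–[5]. On random regular graphs, any fixed number of edge eigenvectors converge to independent Gaussian waves [6]. On uniform random trees, identifying every node from distances requires linearly many anchors [7].

### B. Spectra of Random Trees

Alexander and Orbach [8] named the vibrational modes of critical clusters *fractons*. Scaling arguments and simulations predict that fractons are localized on the scale of their wavelength [9], [10]. Rigorous work on critical trees gives heat kernel estimates and the spectral dimension \(4/3\) [11], and the Weyl law of the continuum random tree [12]. Our volume and resolvent bounds follow the approach of [11].

Other work concerns cospectral limbs, limiting spectral measures and their atoms [13]–[15]. We know of no earlier proof of localization for the low-frequency eigenvectors of a critical random tree.

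### C. Localization with Discrete Disorder

Localization is known for one-dimensional Bernoulli potentials [16] and for radial random trees [17]. We borrow three ideas:

- growth of matrix products from a gap in a unitary representation [18], [19];
- Sperner-type bounds for the probability of a resonance [20];
- the exclusion of double resonances [21].

Here the only disorder is the shape of the tree, and the estimates must be uniform as the energy tends to zero. To obtain them we exchange limbs that are cospectral only to a prescribed order, a graded version of Schwenk's limb replacement [13].

### D. Relation to Closest Prior Work

The code and the error criterion are those of [1], [2]. The explicit achievability results of [1] concern random regular graphs, and they either replace the eigenvectors by a surrogate or assume a collision bound. We prove matching converse and achievability results for the actual eigenvectors of trees.

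## III. Problem Formulation

Let \(T\) be uniformly distributed over the trees on \(V=\{1,\ldots,n\}\). Write \(d\) for graph distance and \(B(v,r)\) for closed balls. Let \(\phi_1,\ldots,\phi_n\) be any orthonormal eigenbasis of the normalized Laplacian, with eigenvalues \(0=\lambda_1<\lambda_2\le\cdots\le\lambda_n\). Sample anchors \(a_1,\ldots,a_k\) uniformly without replacement, independently of \(T\). With \(X_j(v)=n\phi_j(v)^2\), the code is
\[
F(v)=\Bigl(\bigl(d(v,a_i)\bigr)_{i\le k},\ \bigl(\lfloor X_j(v)/\eta\rfloor\bigr)_{2\le j\le m+1}\Bigr).
\]
Let \(\mathcal F(v)=F^{-1}(F(v))\) be the fiber of \(v\). For a uniform source \(v_\star\), the best decoder has error
\[
\operatorname{Err}^*(F)=1-\frac{|\operatorname{Im}F|}{n}=1-\frac1n\sum_{v\in V}\frac1{|\mathcal F(v)|}.\tag{1}
\]

The parameters are deterministic, with
\[
m=n^{\beta+o(1)},\qquad \eta=n^{-\gamma+o(1)},\qquad 0<\beta<1,\quad\gamma\ge0.
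\]
In the *spectral case* \(k=0\). In the *hybrid case* \(1\le k=n^{\alpha+o(1)}\) with \(0\le\alpha<1\). Put
\[
\lambda_*=\Bigl(\frac mn\Bigr)^{3/2},\qquad
\omega=\frac{2(\beta+\gamma)}{3(1-\beta)},\qquad
\sigma=1-\frac{5\beta+2\gamma}{3}.
\]
Then \(\eta/m=\lambda_*^{\omega+o(1)}\), and \(\sigma>0\) exactly when \(\omega<1\). Define
\[
\nu=\sigma\ \text{ (spectral case)},\qquad
\nu=\tfrac12\min(\sigma,1-\alpha)\ \text{ (hybrid case)}.
\]

Constants \(c,C>0\) depend only on fixed parameters. We write \(x\preceq y\) if \(x\le(\log n)^Cy\), and \(x\approx y\) if also \(y\preceq x\). An event holds *w.h.p.* if its probability tends to one. It holds *with overwhelming probability* (w.o.p.) if it fails with probability \(O(n^{-A})\) for every \(A\).

## IV. Theoretical Analysis

We first describe the eigenvectors, and then identify the local quantities that they measure. The proofs are in the Appendix.

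### A. Anderson Localization of Low-Frequency Eigenvectors

**Theorem 1 (Eigenvector localization).** *Fix \(\kappa\in(0,1)\) and \(A\ge1\). There is a constant \(C\) such that, w.h.p., every unit eigenvector \(\phi\) with eigenvalue \(0<\lambda\le n^{-\kappa}\) satisfies*
\[
\operatorname{diam}\{v:|\phi(v)|>n^{-A}\}\le C\lambda^{-1/3}\log n .
\]

The exponent \(1/3\) is optimal. Balls of radius \(r\) have volume \(\preceq r^2\), and \(\phi(v)^2\preceq\lambda^{2/3}\) when \(\lambda\ge n^{-3/2}\); see Lemma 8 and (13).

**Lemma 2 (The modes seen by one node).** *Fix \(A\ge1\) and an integer \(K\). W.h.p. \(\lambda_{m+1}\approx\lambda_*\), and the following hold for every \(v\in V\).*

1. *\(X_j(v)\preceq m\) for all \(j\le m+1\).*
2. *The number of \(j\le m+1\) with \(|\phi_j(v)|>n^{-A}\) is \(\preceq1\).*
3. *There are \(j_0,\ldots,j_K\in[2,m+1]\) with \(X_{j_i}(v)\succeq m\), \(\lambda_{j_i}\approx\lambda_*\) and \(\lambda_{j_{i+1}}\le\lambda_{j_i}/2\).*

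### B. Hitting-Time Classes

Root \(T\) at \(a_1\), or at an independent uniform vertex if \(k=0\). The *fringe subtree* \(T_b\) consists of \(b\) and its descendants. Let \(\tau_b\) be the hitting time of \(b\) by simple random walk.

For \(q\ge1\), let \(\psi_q(u)\) be the \(q\)-th cumulant of the time needed to reach the root from \(u\). Put \(\psi_0(u)=\frac12\log\deg u\). If \(u\in T_b\), the strong Markov property shows that \(\psi_q(u)-\psi_q(b)\) is the \(q\)-th cumulant of \(\tau_b\) from \(u\). When \(T_b\) is small enough and \(X_j(b)\neq0\), we show in Appendix A that
\[
\tfrac12\log X_j(u)=\tfrac12\log\frac{X_j(b)}{\deg b}+\psi_0(u)+\sum_{q\ge1}\bigl(\psi_q(u)-\psi_q(b)\bigr)\frac{\theta_j^q}{q!},\tag{2}
\]
where \(\theta_j=-\log(1-\lambda_j)\). By Lemma 2, the largest energies are observed with relative precision about \(\eta/m=\lambda_*^{\omega+o(1)}\). This suggests that exactly the terms with \(q<\omega\) are visible.

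**Definition 3.** For \(p\ge1\), write \(u\sim_pv\) if \(\deg u=\deg v\) and the hitting time of their lowest common ancestor has the same first \(p\) moments from \(u\) and from \(v\). In the hybrid case, also require equal distances to that ancestor.

Equivalently, \(\psi_q(u)=\psi_q(v)\) for \(0\le q\le p\), with equal depths in the hybrid case. Let \([u]_p\) be the class of \(u\). Let \(u_R\) be the \(R\)-th ancestor of \(u\), or the root if there is none, and put \([u]_p^R=[u]_p\cap T_{u_R}\).

The definition also applies to the local limit \(T_\infty\) of \(T\) [22]. This is a ray starting at a vertex \(o\), with an independent Poisson(1) Galton–Watson tree rooted at each of its vertices. Ancestors are taken toward the end of the ray. Define
\[
e_p=1-\mathbb E\frac1{|[o]_p|}.
\]
This constant depends only on \(p\) and on whether anchors are present.

**Lemma 4 (The plateaus are distinct).** *The class \([o]_p\) is almost surely finite. Moreover \(1>e_1>e_2>\cdots\) and \(\inf_pe_p>0\).*

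### C. A Converse

**Proposition 5.**

1. *If \(\omega<1\) and \(\varepsilon>0\), then \(|\mathcal F(v_\star)|\ge n^{\nu-\varepsilon}\) w.h.p.*
2. *If \(p\ge1\), \(\omega<p+1\) and \(R\) is fixed, then \([v_\star]_p^R\subseteq\mathcal F(v_\star)\) w.h.p.*

The quantizer is not dithered, so the proof must show that nearly equal energies are rarely separated by a bin boundary.

### D. Collision-Based Achievability

**Proposition 6.**

1. *If \(\omega<1\) and \(\varepsilon>0\), then \(|\mathcal F(v_\star)|\le n^{\nu+\varepsilon}\) w.h.p.*
2. *If \(\omega>p\ge1\), then*
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ \mathbb P\bigl(\mathcal F(v_\star)\not\subseteq[v_\star]_p^R\bigr)=0 .
\]

### E. Two-Sided Localization Law

**Theorem 7 (Staircase law).** *Consider the spectral or the hybrid case.*

1. *If \(\omega<1\), then, in probability,*
\[
\operatorname{Err}^*(F)\to1,\qquad \frac{\log|\mathcal F(v_\star)|}{\log n}\to\nu .
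\]
2. *If \(p<\omega<p+1\) for an integer \(p\ge1\), then \(\operatorname{Err}^*(F)\to e_p\) in probability, and \(|\mathcal F(v_\star)|\) converges in law to \(|[o]_p|\).*

For a fixed step \(\eta\) and \(m=n^{\beta+o(1)}\), the theorem reads as follows.

| Range of \(\beta\) | Limiting error | Typical fiber size |
|---|---|---|
| \(0<\beta<3/5\) | \(1\) | \(n^{1-5\beta/3+o(1)}\) if \(k=0\); \(n^{1/2-5\beta/6+o(1)}\) if \(k=1\) |
| \(3/5<\beta<3/4\) | \(e_1\) | bounded in probability |
| \(3/4<\beta<9/11\) | \(e_2\) | bounded in probability |
| \(\frac{3p}{3p+2}<\beta<\frac{3p+3}{3p+5}\) | \(e_p\) | bounded in probability |

Above the first threshold, one anchor gives the same limiting error as \(n^{\alpha}\) anchors for any \(\alpha<1\).

## V. Conclusions and Limitations

### A. Discussions

On a random tree, anchors measure depth and energies measure hitting times. These are different statistics, which is why combining them helps. The number of available codewords is a poor guide to resolution: at a fixed step the code needs \(n^{3/5+o(1)}\) coordinates, and almost all of them are zero at any given node.

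### B. Limitations

Theorem 7 does not cover integer values of \(\omega\) or subpolynomial \(m\). The results are asymptotic and concern uniform trees, so they make no numerical prediction for the short dependency trees of [1].

The range in Theorem 1 cannot be enlarged to a fixed interval. Pairs of equal pendant paths create eigenvalues of linear multiplicity, whose eigenvectors can be spread over the whole tree.

### C. Future Extensions

Other conditioned Galton–Watson trees and critical percolation clusters are natural next cases. For bounded degrees, the limbs built in Appendix A would need a substitute.

## Appendix: Theoretical Derivations

Throughout, \(n\) is sufficiently large. For a function \(f\) on a tree, put
\[
H_Ef(x)=\sum_{y\sim x}\bigl((1-E)f(x)-f(y)\bigr),\qquad
\mathcal E(f)=\sum_{\text{edges }xy}(f(x)-f(y))^2 .
\]
The functions \(f_j=\phi_j/\sqrt{\deg}\) satisfy \(H_{\lambda_j}f_j=0\). Since \(f_2\) changes sign, \(\mathcal E(f_2)\ge\|f_2\|_\infty^2/n\). Hence \(\lambda_2\ge1/(2n^2)\ge n^{-3}\).

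### A. Basic Estimates on Trees

#### 1) Poisson trees

Let \(\mathsf t,\mathsf t_0,\mathsf t_1,\ldots\) be independent Poisson(1) Galton–Watson trees. We use the following standard facts [23], [24].

Rooted at any fixed vertex, \(T\) has the shape of \(\mathsf t\) conditioned on \(|\mathsf t|=n\). With ht denoting height,
\[
q_s:=\mathbb P(|\mathsf t|=s)=\frac{e^{-s}s^{s-1}}{s!}=\Theta(s^{-3/2}),\qquad
\mathbb P(\operatorname{ht}\mathsf t\ge r)\le\frac Cr.\tag{3}
\]

Deleting the edges of a path \(x_0,\ldots,x_h\) leaves trees \(B_0,\ldots,B_h\) rooted at the \(x_i\), called its *bushes*. For \(\Psi\ge0\), the spine formula states that
\[
\mathbb E\sum\Psi(B_0,\ldots,B_h)=\mathbb E\,\Psi(\mathsf t_0,\ldots,\mathsf t_h),\tag{4}
\]
where the sum is over the paths of length \(h\) from the root of \(\mathsf t\). Consequently, for any property \(\mathcal P\),
\[
\mathbb P\bigl(\text{the bushes of some path of length }h\text{ in }T\text{ satisfy }\mathcal P\bigr)
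\le Cn^{5/2}\,\mathbb P\bigl((\mathsf t_0,\ldots,\mathsf t_h)\in\mathcal P\bigr).\tag{5}
\]

For a rooted tree \(t\) of size \(s<n\), Cayley's formula gives
\[
\mathbb E\,\#\{v:T_v\cong t\}=\frac{(n-s)q_{n-s}}{q_n}\,\mathbb P(\mathsf t\cong t).\tag{6}
\]
For fixed \(t\), the fraction of such \(v\) tends in probability to \(\mathbb P(\mathsf t\cong t)\). With (4), this gives *local convergence*: for fixed \(R\), the empirical law of \((T_{u_R},u)\) over \(u\in V\) converges in probability, in total variation, to the corresponding law for \(o\in T_\infty\).

#### 2) Volumes and cutoff functions

**Lemma 8.** *W.o.p., the following hold for every vertex \(x\) and integer \(r\ge1\).*

1. *\(|B(x,r)|\le r^2\log^2n\). In particular, all degrees are at most \(\log^2n\).*
2. *If \(r\le\sqrt n\), then \(|B(x,r)|\ge r^2/\log^4n\).*
3. *If \(r\le\sqrt n\), there is \(\chi:V\to[0,1]\), equal to \(1\) on \(B(x,r)\) and to \(0\) outside \(B(x,3r)\), with \(\mathcal E(\chi)\preceq1/r\).*

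*Proof.* (1) Let \(S_i\) count the vertices of \(\mathsf t\) of depth at most \(i\). Put \(z=1/(4(r+1)^2)\) and \(y_i=\log\mathbb Ee^{zS_i}\). Then \(y_0=z\) and \(y_{i+1}=z+e^{y_i}-1\). By induction, \(y_i\le2z(i+1)\le1\) for \(i\le r\). Thus \(\mathbb P(S_r>r^2\log^2n)\le e^{1-(\log^2n)/16}\). Divide by \(q_n\) and take a union bound over \(x\) and \(r\le n\).

(2) Suppose \(|B(x,r)|<y:=r^2/\log^4n\). Then \(y>1\), and some path of length \(r\) starts at \(x\). Each of its first \(\lfloor r/2\rfloor\) bushes has fewer than \(y\) vertices within depth \(r/2\). By (3), \(\mathsf t\) violates this condition with probability at least \(cy^{-1/2}-C/r\ge c'(\log^2n)/r\). Apply (5).

(3) Root the tree at \(x\). Let \(Y\) be the set of vertices at depth \(2r\) that have a descendant at depth \(3r\), and choose one such descendant for each. The balls of radius \(r\) about the chosen vertices are disjoint and lie in \(B(x,4r)\). So \(|Y|\preceq1\). Let \(\chi(v)\) be the minimum of \(1\) and the numbers \((2r-\operatorname{depth}(v\wedge y))/r\), \(y\in Y\), where \(v\wedge y\) is the lowest common ancestor. This function has the required values, and \(\mathcal E(\chi)\le|Y|/r\). ∎

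#### 3) Hitting times and potentials

Let \(B\) be a bush or a fringe subtree, with root \(b\). The mean time to go from a vertex to its parent is \(2s-1\), where \(s\) is the size of the subtree rooted at that vertex. Hence
\[
\tau^*:=\max_{u\in B}\mathbb E_u\tau_b\le2|B|\operatorname{ht}B.
\]
The Markov property gives \(\mathbb E_u\tau_b^q\le q!\,(\tau^*)^q\). Therefore \(Z_u(\theta)=\mathbb E_ue^{\theta\tau_b}\) is analytic in the complex disc \(|\theta|\le1/(4\tau^*)\), where it satisfies \(|Z_u-1|\le1/3\).

Suppose \(H_Ef=0\) on \(B\setminus\{b\}\) and \(\theta=-\log(1-E)\le1/(4\tau^*)\). Optional stopping gives
\[
f(u)=f(b)Z_u(\theta),\qquad u\in B.\tag{7}
\]
This proves (2). By Cauchy's estimate, if \(\theta\tau^*\le1/8\), truncating (2) after order \(K\) makes an error \(O_K((\theta\tau^*)^{K+1})\).

The cumulants \(\psi_q(u)\), \(q\ge1\), are integers. Indeed, the moments \(\mathsf m_q(u)\) of the time to reach the root satisfy
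\[
H_0\mathsf m_q(u)=\sum_{y\sim u}\sum_{i<q}\binom qi\mathsf m_i(y)
\]
away from the root. The inverse of \(H_0\) with zero boundary value at the root has the integer entries \(\operatorname{depth}(u\wedge v)\). So the moments are integers, and cumulants are integer polynomials in them.

Call \(E\) a *Dirichlet eigenvalue* of \(B\) if \(H_Ef=0\) on \(B\setminus\{b\}\) has a nonzero solution with \(f(b)=0\). Otherwise there is a unique solution with \(f(b)=1\), and we define the *potential*
\[
V_B(E)=\sum_{y\in B,\ y\sim b}\bigl(f(y)-1+E\bigr)=E\sum_{u\in B}\deg_B(u)f(u).
\]
The second expression follows by summing the equation over \(B\setminus\{b\}\). By (7), for \(0<E\le1/2\),
\[
16E|B|\operatorname{ht}B\le1\quad\Longrightarrow\quad 2E|B|\le2E+V_B(E)\le4E|B|.\tag{8}
\]

For a non-root vertex \(y\), put \(\Gamma_y(E)=\mathbb E_y(1-E)^{-\tau_{\mathrm{parent}(y)}}\). As power series in \(E\),
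\[
\Gamma_y=\frac1{1-E-V_{T_y}},\qquad V_{T_y}=\sum_{z\text{ child of }y}(\Gamma_z-1+E),\qquad\Gamma_y(0)=1.\tag{9}
\]
Moreover, \(Z_u\) is the product of the \(\Gamma_y\) along the path from \(u\) to \(b\), with \(b\) excluded.

#### 4) Nearly cospectral spiders

A *spider* is a root with pendant paths, called legs. Write \(1-E=\cos\vartheta\). On a leg with \(l\) vertices the solution is proportional to \(i\mapsto\cos((l-i)\vartheta)\). So the leg contributes \(\sin\vartheta\tan(l\vartheta)\) to the potential.

For \(p\ge1\) and \(\xi\in\{0,1\}\), let \(S_p^\xi\) have \(\binom{2p+1}{i}\) legs of length \(i+1\) for each \(0\le i\le2p+1\) with \(i\equiv\xi\pmod2\). A finite difference of order \(2p+1\) annihilates polynomials of lower degree. So \(S_p^0\) and \(S_p^1\) have the same size, and both have \(4^p\) legs. Since \(\tan^{(2p+1)}(0)>0\),
\[
V_{S_p^1}(E)-V_{S_p^0}(E)=c_pE^{p+1}+O(E^{p+2}),\qquad c_p>0.\tag{10}
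\]
A *hanging \(S_p^\xi\)* is the bush formed by a single edge from its root to the root of \(S_p^\xi\).

### B. Proofs for Eigenvector Localization

#### 1) Exclusion of double resonances

A real function \(f\) is a *\(\delta\)-quasimode at \(E\)* if \(\|f\|_\infty=1\) and \(|H_Ef|\le\delta\) everywhere, except possibly at one vertex where \(f\) vanishes.

**Lemma 9.** *Fix \(\kappa\in(0,1)\). Put \(K=\lceil50/\kappa\rceil\) and \(\delta=n^{-3K-7}\). W.h.p., no \(E\in[n^{-3},n^{-\kappa}]\) admits two \(\delta\)-quasimodes with disjoint supports.*

*Proof.* Put \(\ell=\lfloor n^{\kappa/4}\rfloor\) and \(N=\lfloor n^{\kappa/5}\rfloor\).

*Step 1: a quasimode is flat near its maximum.* Let \(f\) be a quasimode with \(f(x)=1\). Take \(\chi\) from Lemma 8 with \(r=\lfloor n^{\kappa/3}\rfloor\). Then
\[
\mathcal E(\chi f)=\sum_v\chi(v)^2f(v)H_0f(v)+\sum_{\text{edges }uv}f(u)f(v)(\chi(u)-\chi(v))^2
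\preceq n^{-\kappa}r^2+\frac1r\preceq n^{-\kappa/3}.
\]
The exceptional vertex contributes nothing to the first sum. Cauchy–Schwarz along paths now gives \(f\ge1/2\) on \(B(x,3\ell)\).

*Step 2: independent switches.* For \(p\le K\), a *\(p\)-slot* is a component of \(T-e\), for some edge \(e\), that is isomorphic to \(S_p^0\) or \(S_p^1\) when rooted at its endpoint of \(e\). The root of a slot has degree at least five, and its other vertices have degree at most two. So distinct slots are disjoint, and refilling a slot with either spider of its type creates no new slot.

Let \(T^\circ\) be the tree with the legs of all slots removed, together with the type and label set of each slot. Given \(T^\circ\), the slots are filled independently. A \(p\)-slot holds \(S_p^1\) with a probability in \((0,1)\) that depends only on \(p\).

By (5), w.o.p. every path of length \(\ell\) has at least \(N\) interior bushes equal to a hanging \(S_p^0\), for each \(p\le K\). By Lemma 8, every vertex starts such a path. For \(x\in T^\circ\), select the \(N\) nearest slots of each type, breaking ties by labels. The selection depends only on \(T^\circ\).

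Condition on \(T^\circ\) and on the unselected slots. Up to labels, the tree is now \(T(\xi)\), where \(\xi=(\xi_1,\ldots,\xi_K)\in(\{0,1\}^N)^K\) has independent coordinates.

*Step 3: a given energy is unlikely to resonate.* Fix \(E\in[n^{-3}/2,2n^{-\kappa}]\). Fix also an exceptional vertex outside the selected slots, or none. Let \(\mathcal R\) be the set of \(\xi\) for which \(T(\xi)\) has an \(n^2\delta\)-quasimode at \(E\), with this exceptional vertex, that is at least \(1/2\) on the selected slots.

Take \(\xi,\xi'\in\mathcal R\), with quasimodes \(f,f'\). Eliminating the equations on the selected legs replaces each selected spider by its potential, with error \(O(n^2\delta)\). The remaining operator is symmetric and does not depend on \(\xi\). Pairing each equation with the other function and subtracting gives
\[
\sum_g\bigl(V_g^{\xi}(E)-V_g^{\xi'}(E)\bigr)f(g)f'(g)=O(n^3\delta),
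\]
where \(g\) runs over the roots of the selected slots.

Suppose that \(\xi_i=\xi_i'\) for \(i<p\), and that \(\xi_p>\xi_p'\) in the coordinatewise order. By (10), the left side is at least
\[
cE^{p+1}-CNE^{p+2}\ge c'n^{-3K-3}.
\]
This is impossible, since \(n^3\delta=n^{-3K-4}\). So, given \(\xi_1,\ldots,\xi_{p-1}\), the values of \(\xi_p\) that extend to an element of \(\mathcal R\) form an antichain. By the LYM inequality, an antichain has probability at most the largest binomial probability, which is \(O(N^{-1/2})\). Thus \(\mathbb P(\mathcal R)\le CN^{-K/2}\le C'n^{-5}\).

*Step 4: the second quasimode fixes the energy.* Suppose \(f\) and \(\tilde f\) are \(\delta\)-quasimodes at \(E\) with disjoint supports. We may assume \(\max f=1\). Choose \(x\in T^\circ\) within bounded distance of a maximum. By Step 1, \(f\ge1/2\) on the slots selected for \(x\) and on their neighbors, so \(\tilde f\) vanishes there.

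Hence \(\tilde f\) is also a quasimode of \(T(0)\). So \(E\) is within \(\sqrt n\,\delta\) of an eigenvalue \(E'\) of the normalized Laplacian of \(T(0)\), or of that matrix with one row and column removed. There are \(O(n^2)\) such values, and they do not depend on \(\xi\). The function \(f\) is an \(n^2\delta\)-quasimode at \(E'\).

Apply Step 3 with a union bound over \(x\), \(E'\) and the exceptional vertex of \(f\). The total probability is \(O(n^4\cdot n^{-5})\). ∎

#### 2) Growth along paths

Let \(H_Ef=0\). At an interior vertex \(x_i\) of a path whose bush has no Dirichlet eigenvalue at \(E\),
\[
\binom{f(x_{i+1})}{f(x_i)}=M_i\binom{f(x_i)}{f(x_{i-1})},\qquad
M_i=\begin{pmatrix}2-U_i&-1\\1&0\end{pmatrix},\quad U_i=2E+V_{B_i}(E).\tag{11}
\]
Set \(U_i=0\) when the potential is undefined.

**Lemma 10.** *For all sufficiently small \(E>0\), if the bushes are independent copies of \(\mathsf t\), then*
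\[
\mathbb E\|M_h\cdots M_1\|^{-2}\le CE^{-2/3}\exp(-chE^{1/3}),
\]
*where \(c,C\) are absolute constants.*

*Proof.* Let \(\ell=\lfloor(\varrho/E)^{1/3}\rfloor\), where \(\varrho\) is a small absolute constant. Use the coordinates
\[
(y,z)=\bigl(f(x_i),\ \ell(f(x_i)-f(x_{i-1}))\bigr).
\]
This changes matrix norms by a factor \(O(\ell)\). It turns \(M_i\) into \(PJ(\ell U_i)\), where
\[
P=\begin{pmatrix}1&1/\ell\\0&1\end{pmatrix},\qquad J(t)=\begin{pmatrix}1&0\\-t&1\end{pmatrix}.
\]
Let \(\mathcal K=\{|y|\le|z|/10\}\). Choose \(C_0\) large and then \(\varrho\) small. By (3) and (8), we have two facts.

(a) With probability at least \(c/\ell\), one bush has size in \([\ell^2,2\ell^2]\) and height at most \(C_0\ell\), while an independent bush is a single vertex. Their values \(U,U'\) then satisfy \(\ell(U-U')\ge\varrho/2\).

(b) Let \(\ell\le l\le3\ell\). With probability at least \(1/2\), a sequence of \(l\) bushes has total size at most \(C_0\ell^2\) and heights at most \(C_0\ell\). The product \(M\) of their matrices is then \(P^l+O(C_0\varrho)\), so \(M\mathcal K\cap\mathcal K=\{0\}\).

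Let \(\pi(M)\Phi=\Phi\circ M^{-1}\), a unitary action of \(SL_2(\mathbb R)\) on \(L^2(\mathbb R^2)\). Put \(Q=\mathbb E\,\pi(M_1)\). We claim that \(\|Q^{3\ell}\|^2\le1-\varepsilon\) for an absolute \(\varepsilon>0\).

Otherwise there is a unit vector \(\Phi\) such that \(\Phi_i=Q^i\Phi\) satisfies \(\|\Phi_{3\ell}\|^2>1-\varepsilon\). The one-step losses
\[
\|\Phi_i\|^2-\|\Phi_{i+1}\|^2=\tfrac12\mathbb E\bigl\|\pi(J(\ell U-\ell U'))\Phi_i-\Phi_i\bigr\|^2
\]
sum to less than \(\varepsilon\). Choose \(i\in[0,\ell)\) and \(i'\in[2\ell,3\ell)\) with losses at most \(\varepsilon/\ell\).

By (a), there is \(t\ge\varrho/2\) with \(\|\pi(J(t))\Phi_i-\Phi_i\|\le C\sqrt\varepsilon\). The map \(J(t)\) translates the slope \(z/y\) by \(-t\), and \(\mathcal K^c\) is the set of slopes in \((-10,10)\). With \(L=\lceil40/\varrho\rceil\), the sets \(\mathcal K^c\), \(J(Lt)\mathcal K^c\) and \(J(2Lt)\mathcal K^c\) are disjoint. Their \(|\Phi_i|^2\)-masses differ by \(O(L\sqrt\varepsilon)\). So \(|\Phi_i|^2\) gives mass at least \(2/3-O(L\sqrt\varepsilon)\) to \(\mathcal K\). The same holds for \(\Phi_{i'}\).

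For a product \(M\) of \(i'-i\) steps,
\[
\mathbb E\|\pi(M)\Phi_i-\Phi_{i'}\|^2=\|\Phi_i\|^2-\|\Phi_{i'}\|^2\le\varepsilon .
\]
So some \(M\) as in (b) has \(\|\pi(M)\Phi_i-\Phi_{i'}\|^2\le2\varepsilon\). Then \(|\Phi_{i'}|^2\) gives mass at least \(2/3-O(L\sqrt\varepsilon)\) to each of \(\mathcal K\) and \(M\mathcal K\). This is impossible for small \(\varepsilon\), which proves the claim.

Finally, let \(D\) be the unit disc. The set \(MD\cap D\) contains the disc of radius \(\|M\|^{-1}\). In the new coordinates, therefore,
\[
\mathbb E\|M_h\cdots M_1\|^{-2}\le\frac{\langle Q^h1_D,1_D\rangle}{|D|}\le\|Q^h\|\le Ce^{-ch/\ell}.
\]
Returning to the original coordinates costs a factor \(O(\ell^2)\). ∎

#### 3) Proof of Theorem 1

Work on the event of Lemma 9. Let \(f\) be \(\phi/\sqrt{\deg}\), rescaled so that \(\|f\|_\infty=1\). Then \(|\phi(v)|>n^{-A}\) implies \(|f(v)|>n^{-A-1}\). Put \(\zeta=\delta n^{-A-2}\), and call an edge *quiet* if \(|f|\le\zeta\) at both ends.

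*Every long path contains a quiet edge.* Consider a path of length at least \(C\lambda^{-1/3}\log n\) with no quiet edge. If an interior bush has a Dirichlet eigenvalue within \(\delta/n\) of \(\lambda\), then its eigenfunction, extended by zero, is a \(\delta\)-quasimode at \(\lambda\). By Lemma 9, there is at most one such bush. Pass to a subpath, at least a third as long, that has none.

On this subpath, resolvent bounds give \(|U_i|+|\partial_EU_i|\le n^{C_1}\) whenever \(|E-\lambda|\le\delta/(2n)\). The vectors \(w_i=(f(x_{i+1}),f(x_i))\) satisfy \(w_i=M_i(\lambda)w_{i-1}\) and \(\zeta\le|w_i|\le2\). In oriented orthonormal frames with first vectors \(w_i/|w_i|\), the matrix \(M_i(\lambda)\) is upper triangular, with diagonal entries \((|w_i|/|w_{i-1}|)^{\pm1}\). These entries telescope. So every product of consecutive matrices has norm at most
\[
Cn\zeta^{-2}\max_i\|M_i(\lambda)\|\le n^{C_2}.
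\]

Choose \(C_3\) so that a nearest point \(E\) of \(n^{-C_3}\mathbb Z\) to \(\lambda\) satisfies \(\sum_i\|M_i(E)-M_i(\lambda)\|\le n^{-C_2}/2\). Expanding the product shows that its norm at \(E\) is at most \(2n^{C_2}\).

The constants \(C_1,C_2,C_3\) depend only on \(\kappa\) and \(A\). Take \(C\) large. Then Lemma 10, Markov's inequality and (5) show that w.h.p. there is no such grid point and subpath. This proves the claim.

*There is only one center.* Delete all quiet edges. Each remaining component \(S\) has diameter at most \(C\lambda^{-1/3}\log n\), and \(\|H_\lambda(f1_S)\|_\infty\le n\zeta\). If \(\max_S|f|>n^{-A-1}\), the normalized function \(f1_S\) is a \(\delta\)-quasimode. By Lemma 9, only one component has this property. ∎

#### 4) Proof of Lemma 2

Let \(\mu_x=\sum_j\phi_j(x)^2\delta_{\lambda_j}\). For \(n^{-3/2}\le t\le1\), put \(r=\lfloor t^{-1/3}\rfloor\). The variational formula for the resolvent reads
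\[
\frac1{\deg x}\int\frac{\mu_x(d\lambda)}{\lambda+t}=\sup_{g\ne0}\frac{g(x)^2}{\mathcal E(g)+t\sum_v\deg(v)g(v)^2}.
\]
The cutoff of Lemma 8 shows that this is \(\succeq t^{-1/3}\). Averaging the inequality \(g(x)^2\le2g(y)^2+2r\mathcal E(g)\) over \(y\in B(x,r)\) gives the reverse bound. Hence
\[
\int\frac{\mu_x(d\lambda)}{\lambda+t}\approx t^{-1/3}.\tag{12}
\]
It follows that
\[
\mu_x([0,t])\preceq t^{2/3},\qquad \mu_x([t/\Lambda,t\Lambda])\succeq t^{2/3},\tag{13}
\]
where \(\Lambda\) is a sufficiently large power of \(\log n\), and the second bound requires \(\Lambda n^{-3/2}\le t\le1/\Lambda\). Indeed, the ranges \(\lambda<t/\Lambda\) and \(\lambda>t\Lambda\) contribute \(\preceq\Lambda^{-1/3}t^{-1/3}\) to (12). Summing (13) over \(x\) gives \(\lambda_{m+1}\approx\lambda_*\), and part 1 follows.

For part 2, note first that there are \(\preceq1\) eigenvalues below \(n^{-3/2}\). Consider a dyadic interval \([t,2t]\) with \(n^{-3/2}\le t\le\lambda_{m+1}\), and apply Theorem 1 with \(\kappa=1-\beta\). An eigenvector in this interval with \(|\phi_j(v)|>n^{-A}\) has at least half its mass in \(B(v,Ct^{-1/3}\log n)\). The number of such eigenvectors is at most
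\[
2\sum_{x\in B(v,Ct^{-1/3}\log n)}\mu_x([0,2t])\preceq1 .
\]
Sum over the \(O(\log n)\) intervals.

For part 3, apply (13) with \(t=\lambda_{m+1}\Lambda^{-3i-2}\), \(0\le i\le K\). Each window has \(\mu_v\)-mass \(\succeq m/n\). By part 2 with \(A=2\), one eigenvector in the window carries mass \(\succeq m/n\). ∎

### C. Cells and Mean Hitting Times

#### 1) Cells

Let \(n^c\le w\le n^{1-c}\). A *\(w\)-cell* is a fringe subtree that is maximal among those of size at most \(w\), and that has at least \(w/\log n\) vertices. Distinct \(w\)-cells are disjoint. A vertex is *deep* in its \(w\)-cell if its distance from the root of the cell is at least \(w^{0.45}\).

**Lemma 11.** *W.h.p., every \(w\)-cell has height \(\preceq w^{1/2}\) and \(\tau^*\preceq w^{3/2}\), and \(v_\star\) is a deep vertex of a \(w\)-cell.*

*Proof.* A fringe subtree of height \(h\) contains the ball of radius \(h\) about a deepest vertex. So Lemma 8 gives the first two bounds. It also shows that at most \(w^{0.9}\log^2n\) vertices of a cell are not deep.

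By (6), the expected number of vertices \(x\) with \(|T_x|>w\) is \(O(n/\sqrt w)\). Any other vertex outside the cells lies in a subtree of size less than \(w/\log n\), rooted at a child of such an \(x\). Given \(|T_x|=s>w\), the expected total size of these subtrees is
\[
\sum_{i<w/\log n}i\,\frac{q_iq_{s-i}}{q_s}=O\bigl(\sqrt{w/\log n}\bigr).
\]
The expected number of vertices outside the cells is therefore \(O(n/\sqrt{\log n})\). ∎

We twice use a second scale \(w_1=w^{0.9}\). The *frame* consists of the root of \(T\), the vertex sets and roots of the \(w_1\)-cells, and all edges not inside these cells. It determines the vertex sets and roots of the \(w\)-cells. Given the frame, the \(w_1\)-cells are independent uniform rooted trees. For independent variables \(N_i\in[0,w_1]\), Chernoff's bound gives
\[
\sum_iN_i\le2\sum_i\mathbb EN_i+w_1\log^2n\qquad\text{w.o.p.}\tag{14}
\]

#### 2) Coincidences of mean hitting times

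Let \(Y_i=|\mathsf t_i|\). Under (4), the mean hitting time of the root from the end of the path is
\[
W_h=2\sum_{i=1}^hiY_i-h.
\]
We claim that, for \(h\ge1\) and all \(s,t\),
\[
\mathbb P(W_h=t)\le Ch^{-3},\qquad \mathbb P\Bigl(W_h=t,\ \sum_{i=0}^hY_i=s\Bigr)\le Ch^{-5}.\tag{15}
\]

Write \(\|x\|\) for the distance from \(x\) to \(\mathbb Z\). By (3),
\[
1-|\mathbb Ee^{2\pi\mathrm ixY_0}|^2\ge q_1\sum_sq_s\bigl(1-\cos2\pi x(s-1)\bigr)\ge c\|x\|^{1/2}.
\]
So the characteristic function of \((\sum Y_i,\sum iY_i)\) at \((x,y)\) has modulus at most \(e^{-cS}\), where \(S=\sum_{i=0}^h\|x+iy\|^{1/2}\).

Put \(z=\min(1,h\|y\|)\). A fixed positive fraction of the pairs \(0\le i,i'\le h\) satisfy \(\|(i-i')y\|\ge cz\). Since \(\|\cdot\|^{1/2}\) is subadditive, \(S\ge ch\sqrt z\). Subadditivity also gives \(\|x\|^{1/2}\le S/(h+1)+\sqrt z\). Hence \(S\ge c'h(\|x\|^{1/2}+\sqrt z)\). Integrating in \(y\) yields \(O(h^{-3})\), and integrating in \(x\) yields \(O(h^{-2})\). Fourier inversion proves (15), with \(x=0\) for the first bound.

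**Lemma 12.** *Consider the ordered pairs \((u,v)\) with \(|T_{u\wedge v}|\le n/2\) and \(|\psi_1(u)-\psi_1(v)|\le\Delta\).*

1. *Their expected number is at most \(Cn(1+\Delta)^{2/3}\).*
2. *The expected number with equal depths is at most \(Cn(1+\Delta)^{1/3}\).*
3. *If \(\Delta=0\), the expected number with \(v\notin T_{u_R}\) is at most \(Cn/R\).*

*Proof.* Fix the distances \(h_1,h_2\) from \(u,v\) to \(u\wedge v\), and put \(h=\max(h_1,h_2)\). Apply (6), and then (4) on each branch. The second factorial moment of Poisson(1) is one. So the expected number of pairs is at most
\[
Cn\,\mathbb P(|W_{h_1}-W'_{h_2}|\le\Delta)\le Cn\min\bigl(1,(1+\Delta)h^{-3}\bigr),
\]
where \(W'\) is an independent copy. Sum over all \((h_1,h_2)\), over \(h_1=h_2\), or over \(h>R\). ∎

**Lemma 13.** *W.o.p., the following holds for all distinct \(w\)-cells \(\mathcal C,\mathcal C'\) and all integers \(t\). The number of \(u\in\mathcal C\) that are deep in a \(w_1\)-cell and satisfy \(\psi_1(u)-t\in\psi_1(\mathcal C')\) is \(\preceq w_1\).*

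*Proof.* Condition on the frame and on the tree inside \(\mathcal C'\). This fixes \(\psi_1(\mathcal C')\), and the value of \(\psi_1\) at the root of every \(w_1\)-cell. By (4) and (15), the expected number of deep vertices of one \(w_1\)-cell with a prescribed value of \(\psi_1\) is at most
\[
Cw_1^{3/2}\sum_{h\ge w_1^{0.45}}h^{-5}\le Cw^{-0.27}.
\]
There are at most \(w^{0.1}\log n\) such cells in \(\mathcal C\), and at most \(w\) prescribed values. The total expectation is at most \(Cw^{0.83}\log n\le w_1\). Apply (14), with a union bound over \(\mathcal C\), \(\mathcal C'\) and \(|t|\le2n^2\). ∎

#### 3) Proof of Lemma 4

Local convergence and Lemma 12 with \(\Delta=0\) give \(\mathbb E|[o]_1^R|\le C\), uniformly in \(R\). So the classes are almost surely finite, and \(e_1<1\).

The classes decrease with \(p\). With positive probability, the fringe subtree at \(o\) is \(S_p^0\) and that at a sibling of \(o\) is \(S_p^1\). These two vertices have the same degree and depth. By (9) and (10), their hitting times have the same first \(p\) moments and different moments of order \(p+1\). Hence \(e_p>e_{p+1}\).

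Finally, with positive probability \(o\) is a leaf with a sibling leaf. That sibling belongs to every class \([o]_p\), so \(\inf_pe_p>0\). ∎

### D. Proofs for the Converse

Every cell in this section satisfies \(\lambda_{m+1}\tau^*\le n^{-c}\), so (7) applies to all \(j\le m+1\). Call \(j\) *active* on a cell with root \(b\) if \(|\phi_j(b)|>n^{-\gamma-2}\). By Lemma 2, each cell has \(\preceq1\) active modes. An inactive mode has \(X_j<\eta\) throughout the cell, so it does not affect the code there.

#### 1) Proof of Proposition 5, part 1

Put \(\sigma'=\sigma\) in the spectral case and \(\sigma'=\min(\sigma,1-\alpha)\) in the hybrid case. For small \(\varepsilon>0\), let \(s_1=n^{\sigma'-\varepsilon}\) and \(s_2=n^{\sigma'-2\varepsilon}\). Then
\[
m\lambda_*s_1^{3/2}\le\eta n^{-\varepsilon},\qquad\lambda_*s_1^3\le s_2^{3/2}.\tag{16}
\]

Fix an \(s_1\)-cell with root \(b\), an active mode \(j\) and an integer \(1\le l\le\log^2n\). By (7), Lemma 2 and (16), the function \(u\mapsto nlf_j(u)^2\) varies by less than \(\eta\) on the cell. So at most one bin boundary separates its values.

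Call an \(s_2\)-cell inside this cell *split* if it has values on both sides of that boundary, for some \((j,l)\). By (2) and (16),
\[
\Bigl|\theta_j^{-1}\log\frac{f_j(u)}{f_j(b)}-\psi_1(u)+\psi_1(b)\Bigr|\preceq s_2^{3/2}.
\]
Also, \(\psi_1\) varies by \(\preceq s_2^{3/2}\) on each \(s_2\)-cell. Hence it varies by \(\preceq s_2^{3/2}\) on the union of the \(s_2\)-cells split by one pair \((j,l)\).

The vertices of all split cells can thus be partitioned into \(\preceq n/s_1\) groups. Each group lies in one \(s_1\)-cell, and \(\psi_1\) varies by \(\preceq s_2^{3/2}\) on it. By Lemma 12 and Markov's inequality, w.h.p. the squared group sizes sum to \(\preceq ns_2\). By Cauchy–Schwarz, the groups contain \(\preceq n\sqrt{s_2/s_1}=n^{1-\varepsilon/2}\) vertices.

By Lemma 11, w.h.p. \(v_\star\) lies in an unsplit \(s_2\)-cell inside an \(s_1\)-cell. On this \(s_2\)-cell, the spectral code depends only on the degree. Since \(ks_2=o(n)\), w.h.p. the cell contains no anchor, and the distance profile then depends only on the depth.

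So the cell carries \(\preceq1\) codes in the spectral case, and \(\preceq\sqrt{s_2}\) codes in the hybrid case. Code classes smaller than \(1/\log n\) times the average contain at most a fraction \(1/\log n\) of the cell. Hence w.h.p. \(|\mathcal F(v_\star)|\succeq s_2\), respectively \(|\mathcal F(v_\star)|\succeq\sqrt{s_2}\). Since \(\varepsilon\) is arbitrary, the claim follows. ∎

#### 2) Proof of Proposition 5, part 2

Let \(w=n^\varepsilon\) and \(w_1=w^{0.9}\). The relevant bin boundaries, on a logarithmic scale, form the set
\[
\mathcal B=\{\tfrac12\log(i\eta):\ i\ge1,\ i\eta\le mn^\varepsilon\}.
\]
Its gaps are at least \(\eta/(4mn^\varepsilon)\). Since \(\omega<p+1\), we can fix \(\varepsilon\) so small that, for all \(\theta\in[n^{-3},\lambda_*n^\varepsilon]\) and all \(w\)-cells,
\[
w^2\theta^{p+1}\le\frac{\eta}{mn^\varepsilon},\qquad(\theta\tau^*)^{p+2}\le\theta^{p+1}.\tag{17}
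\]
For \(u\) in a \(w\)-cell with root \(b\), define
\[
L_u(y,\theta)=y+\psi_0(u)+\sum_{q=1}^{p+1}\bigl(\psi_q(u)-\psi_q(b)\bigr)\frac{\theta^q}{q!}.
\]
Call \(u\) *exposed* at \((y,\theta)\) if \(L_u(y,\theta)\) is within \(\theta^{p+1}\log n\) of \(\mathcal B\).

*Few vertices are exposed at a fixed \((y,\theta)\).* Condition on the frame and, for the root \(b'\) of each \(w_1\)-cell, on \(\Gamma_{b'}\) modulo \(E^{p+2}\). The \(w_1\)-cells remain independent, each uniform subject to its constraint. By (9), the values \(\psi_q(b)\) and \(\psi_q(b')\) are now fixed for \(1\le q\le p+1\). So the exposure of a vertex in a \(w_1\)-cell depends only on that cell.

Fix a vertex \(u\) of a \(w_1\)-cell, and let \(b'=x_0,\ldots,x_h=u\) be its ancestral path in the cell. Call an index \(i\) with \(0<2i<h\) a *switch* if the bushes at \(x_{2i-1}\) and \(x_{2i}\) are a hanging \(S_p^0\) and a hanging \(S_p^1\), in either order.

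By (9) and (10), replacing \(S_p^0\) by \(S_p^1\) adds \(c_pE^{p+1}\), modulo \(E^{p+2}\), to \(\Gamma_x\) for every ancestor \(x\) of the spider. So exchanging the two spiders of a switch preserves the conditioning. It also preserves the set of switches, and it changes \(L_u\) by exactly \(\pm c_p\theta^{p+1}\).

On an orbit of these exchanges with \(N\) switches, \(L_u\) is therefore distributed as a constant plus \(c_p\theta^{p+1}\operatorname{Bin}(N,1/2)\). By (17), at most one point of \(\mathcal B\) is within reach. So the conditional probability that \(u\) is exposed and has at least \(w_1^{0.4}\) switches is \(\preceq w_1^{-0.2}\).

By (5), w.o.p. every deep vertex of a \(w_1\)-cell has that many switches. By (14), w.o.p. each \(w\)-cell contains
\[
\preceq ww_1^{-0.2}+w_1\preceq w^{0.9}
\]
exposed vertices that are deep in a \(w_1\)-cell. A union bound makes this simultaneous over a grid of mesh \(n^{-3p-5}\) in \(|y|\le\log^2n\) and \(\theta\in[n^{-3},\lambda_*n^\varepsilon]\).

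*Conclusion.* For each \(w\)-cell and each active mode \(j\), take a grid point nearest to \((\frac12\log(nf_j(b)^2),\theta_j)\). Each cell has \(\preceq1\) active modes and at least \(w/\log n\) vertices. So w.h.p. \(v_\star\) lies in a \(w\)-cell and is exposed at none of its points. By (2) and (17),
\[
\operatorname{dist}\bigl(\tfrac12\log X_j(v_\star),\mathcal B\bigr)\ge\tfrac12\theta_j^{p+1}\log n
\qquad\text{for every active }j.
\]

By local convergence, the size of \(T_{(v_\star)_R}\) is bounded in probability. Suppose it is at most a constant \(D\). Then this subtree lies in the cell, and for \(v\in[v_\star]_p^R\), formula (2) gives
\[
\log X_j(v)-\log X_j(v_\star)=O_D(\theta_j^{p+1}).
\]
So \(v\) and \(v_\star\) have the same spectral code. W.h.p. the subtree contains no anchor, and then their distance profiles also agree. ∎

### E. Proofs for Collision-Based Achievability

Fix \(0<\varepsilon<(1-\beta)/30\), and put \(w=n^{1-\varepsilon}/m\). Every \(w\)-cell then satisfies \(\lambda_*\tau^*\preceq n^{-3\varepsilon/2}\).

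#### 1) Reading cumulants from the code

**Lemma 14.** *Fix an integer \(p\ge1\). W.h.p., the following hold.*

1. *Each \(w\)-cell shares a code with \(\preceq n^\varepsilon\) \(w\)-cells.*
2. *Let \(u,u'\in\mathcal C\) and \(v,v'\in\mathcal C'\), where the two \(w\)-cells may coincide. If \(F(u)=F(v)\) and \(F(u')=F(v')\), then*
\[
|\psi_q(u)-\ps i_q(v)-\psi_q(u')+\psi_q(v')|\preceq\frac{\eta}{m\lambda_*^q},\qquad0\le q\le p.
\]

*In particular, taking \(u'=v'\), two vertices of one cell with the same code satisfy*
\[
|\psi_q(u)-\psi_q(v)|\preceq\frac{\eta}{m\lambda_*^q},\qquad0\le q\le p.\tag{18}
\]

*Proof.* Choose a fixed \(K\ge p\) with \(n^{-\varepsilon K}\le\eta/m\). Take the modes \(j_0,\ldots,j_K\) of Lemma 2 at the root of \(\mathcal C\). By (7), their energies are \(\succeq m\) throughout \(\mathcal C\). The same then holds at every vertex that shares a code with \(\mathcal C\).

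By Theorem 1, all such vertices lie in a ball of radius \(\preceq\lambda_*^{-1/3}\), and so do their cells. This ball has volume \(\preceq n/m\), which proves part 1.

For part 2, define \(Z\) relative to the root of the respective cell, and put
\[
g(\theta)=\psi_0(u)-\psi_0(v)-\psi_0(u')+\psi_0(v')+\log\frac{Z_u(\theta)Z_{v'}(\theta)}{Z_v(\theta)Z_{u'}(\theta)}.
\]
The quantity to be bounded is
\[
g^{(q)}(0)=\psi_q(u)-\psi_q(v)-\psi_q(u')+\psi_q(v').
\]
By (7), for each \(j\in\{j_0,\ldots,j_K\}\),
\[
|g(\theta_j)|=\frac12\Bigl|\log\frac{X_j(u)X_j(v')}{X_j(v)X_j(u')}\Bigr|\preceq\frac\eta m .
\]
At these points, \(g\) differs from its Taylor polynomial of degree \(K\) by \(\preceq n^{-\varepsilon K}\le\eta/m\). The \(K+1\) numbers \(\theta_{j_i}/\lambda_*\) are \(\preceq1\), and their pairwise distances are \(\succeq1\). Lagrange interpolation gives \(|g^{(q)}(0)|\lambda_*^q\preceq\eta/m\). ∎

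#### 2) Proof of Proposition 6

Let \(\mathcal G\) be the union of the \(w\)-cells. By Lemma 11,
\[
\frac1n\sum_u\frac{|\mathcal F(u)\setminus\mathcal G|}{|\mathcal F(u)|}=\frac{|V\setminus\mathcal G|}n\to0
\quad\text{in probability}.\tag{19}
\]

*Part 1.* By (18), colliding vertices of one cell satisfy \(|\psi_1(u)-\psi_1(v)|\le n^{3\sigma/2+o(1)}\). In the hybrid case they also have equal depths, because the root is an anchor. By Lemma 12, w.h.p. there are at most \(n^{1+\sigma+o(1)}\) such pairs in the spectral case, and at most \(n^{1+\sigma/2+o(1)}\) in the hybrid case.

Each fiber meets \(\preceq n^\varepsilon\) cells. By Cauchy–Schwarz, counting all colliding pairs in \(\mathcal G\) costs an extra factor \(\preceq n^\varepsilon\). Markov's inequality and (19) now give, w.h.p.,
\[
|\mathcal F(v_\star)|\le n^{\sigma+2\varepsilon},\qquad\text{respectively}\qquad
|\mathcal F(v_\star)|\le n^{\sigma/2+2\varepsilon}.
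\]

It remains to treat the hybrid case with \(1-\alpha<\sigma\). Take \(\varepsilon<\alpha\) and \(w'=n^{1-\alpha+\varepsilon}\). W.h.p. \(v_\star\) lies in a \(w'\)-cell that contains an anchor \(a\). The distances from a vertex \(v\) to the root and to \(a\) determine \(v\wedge a\). So \(\mathcal F(v_\star)\) is contained in one level of this cell. Lemma 12, with \(\Delta\approx(w')^{3/2}\), gives \(|\mathcal F(v_\star)|\preceq\sqrt{w'}\) w.h.p. Since \(\varepsilon\) can be arbitrarily small, part 1 follows.

*Part 2.* For \(q\le p<\omega\), the bounds in Lemma 14 are at most \(n^{-c}\). The cumulants are integers, and degrees are at most \(\log^2n\). So colliding vertices of one cell satisfy \(u\sim_pv\). By Lemma 12, the probability that \(v_\star\) collides with a vertex of its own cell outside \([v_\star]_p^R\) is at most \(C/R+o(1)\).

Now let \(\mathcal C\ne\mathcal C'\). By Lemma 14 with \(q=1\), the integer \(\psi_1(u)-\psi_1(v)\) is the same for all colliding pairs \((u,v)\in\mathcal C\times\mathcal C'\). By Lemma 13, the number of \(u\in\mathcal C\) that are deep in a \(w_1\)-cell and collide with a vertex of \(\mathcal C'\) is \(\preceq w^{0.9}\).

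There are \(\preceq n^\varepsilon\) relevant cells \(\mathcal C'\). So these vertices form a fraction \(\preceq n^\varepsilon w^{-0.1}\le n^{-\varepsilon}\) of \(\mathcal C\). With Lemma 11, we obtain
\[
\mathbb P\bigl(\mathcal F(v_\star)\cap\mathcal G\not\subseteq[v_\star]_p^R\bigr)\le C/R+o(1).
\]

For fixed \(R\), the size of \([v_\star]_p^R\) is bounded in probability. If a fiber has at most \(D\) vertices in \(\mathcal G\) and at least one outside it, then a fraction at least \(1/(D+1)\) of the fiber lies outside \(\mathcal G\). By (19), this has probability \(o(1)\) for \(\mathcal F(v_\star)\). We may therefore drop the intersection with \(\mathcal G\). ∎

### F. Proof of the Two-Sided Localization Law

If \(\omega<1\), the first parts of Propositions 5 and 6 give \(\log|\mathcal F(v_\star)|/\log n\to\nu>0\) in probability. By (1), \(\operatorname{Err}^*(F)\to1\) in probability.

Suppose \(p<\omega<p+1\). The second parts of the propositions give
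\[
\lim_{R\to\infty}\limsup_{n\to\infty}\ \mathbb P\bigl(\mathcal F(v_\star)\ne[v_\star]_p^R\bigr)=0 .
\]
For fixed \(R\), local convergence shows that \(|[v_\star]_p^R|\) converges in law to \(|[o]_p^R|\), and that
\[
\frac1n\sum_u\frac1{|[u]_p^R|}\to\mathbb E\frac1{|[o]_p^R|}\qquad\text{in probability}.
\]
The sets \([o]_p^R\) increase to the finite set \([o]_p\). Letting \(R\to\infty\) and using (1) proves Theorem 7. ∎
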